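# A Short Proof of the Accuracy Bounds for Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Mironov, Pandey and Sahai showed that two parties computing a Boolean function under differential privacy (DP) must be less accurate than a trusted server, whenever $\epsilon>0$ and the function depends on both inputs. They also found the exact optimum for AND and XOR. We give a short, self-contained proof of these results. Its main step is the inequality $\alpha+\beta-1\le\alpha\beta$ for $\alpha,\beta\in[0,1]$, applied to two rescaled likelihood ratios.

As in their work, the parties are semi-honest, the transcript determines the output, and rounds and communication are unrestricted. With $\lambda=e^\epsilon$, we prove the following.

- An $\epsilon$-DP protocol for a Boolean function that depends on both inputs has worst-case accuracy at most $\lambda(\lambda^2+\lambda+2)/(1+\lambda)^3$. A server can achieve $\lambda/(1+\lambda)$.
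- This bound is attained for AND. For XOR the optimum is $(1+\lambda^2)/(1+\lambda)^2$.
- For fixed $\epsilon$ and input length, an efficient computationally private protocol that beats these bounds by an inverse polynomial, for all large security parameters, implies one-way functions. This part uses the distributional inverter of Impagliazzo and Luby, as the original proof does.

## 1 Introduction

Differential privacy [DMNS06] limits how much any one input bit may affect what an observer sees. A server holding all the data can release the value of a Boolean function privately by flipping it with probability $1/(1+\lambda)$, where $\lambda=e^\epsilon$. If the data is divided between Alice and Bob, their whole conversation has to be private, and this costs additional accuracy.

Goyal, Mironov, Pandey and Sahai [GMPS13] determined this cost exactly for AND and XOR, and deduced that every function depending on both inputs incurs some cost when $\epsilon>0$. Their proof passes through a linear program over matrices of transcript probabilities. Kairouz, Oh and Viswanath [KOV14, KOV15] later gave a second route, through a general optimality theorem for randomized response. This paper gives a direct argument that needs neither.

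### 1.1 Our Results

The accuracy of a protocol is its probability of giving the right answer on the worst input. Throughout, the parties are semi-honest and the output is determined by the transcript. Put

$$
a_\oplus=\frac{1+\lambda^2}{(1+\lambda)^2},\qquad
a_\wedge=\frac{\lambda(\lambda^2+\lambda+2)}{(1+\lambda)^3}=a_\oplus+\frac{\lambda-1}{(1+\lambda)^3}.
$$

We reprove the following results of [GMPS13].

**General Boolean Functions.** If $f$ depends on both inputs, no $\epsilon$-DP protocol for $f$ has accuracy above $a_\wedge$ (Theorem 1). This is below the client-server optimum by $\lambda(\lambda-1)/(1+\lambda)^3$, which is positive for every $\epsilon>0$.

**Computing AND and XOR gates.** The optimal accuracies of $\epsilon$-DP protocols for these gates are exactly $a_\wedge$ and $a_\oplus$ (Theorems 1 and 2).

**Computational Differential Privacy.** Fix $\epsilon$ and the input length. If one-way functions do not exist, every efficient family of computationally $\epsilon$-private protocols has an infinite subfamily that is $(\epsilon,\delta)$-DP with negligible $\delta$ (Theorem 3). Hence an efficient family that exceeds the bounds above by an inverse polynomial, for all large security parameters, yields one-way functions (Corollary 1). Unlike the original statement, Theorem 3 has no loss in $\epsilon$.

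### 1.2 Our Techniques

A function that depends on both inputs has a *corner*: an input at which each party can change the value by flipping one bit. We run the protocol on that input and consider the likelihood ratio of the transcript under Alice's flip, and under Bob's. These two ratios lie in $[1/\lambda,\lambda]$, have mean one, and are uncorrelated.

Rescale them to $\alpha,\beta\in[0,1]$, and let $W$ indicate a wrong output. The general bound is the expectation of

$$W\cdot(\alpha+\beta-1)\le\alpha\beta .$$

Privacy keeps $\alpha$ and $\beta$ in $[0,1]$, accuracy makes the left side large on average, and the right side has a mean that does not depend on the protocol. For the matching protocol, write $x\wedge y$ as the majority of $x$, $y$ and $0$, and apply randomized response to all three bits.

**Related Work.** The closest work is [GMPS13], to which the results are due. After summing over transcripts, our pointwise inequalities become instances of the linear constraints in their Lemma 2. Their AND analysis also uses accuracy on only three inputs. We obtain the inequalities from products of nonnegative numbers and apply them in one step. This removes their classes of matrices, their quadratic optimization and their case analysis of the linear program. The corner lemma replaces their Gray-code argument and their reduction to two separate gates. Our AND protocol has the same output distribution as their three-letter protocol.

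Kairouz, Oh and Viswanath prove the more general fact that randomized response is optimal for any number of parties holding one bit each. They do so by linear programming duality in [KOV14], and by simulating arbitrary protocols from randomized responses in [KOV15, Section 5]. They also observe that a randomized decision rule attains $a_\wedge$. On their route, the value $a_\wedge$ comes from a further optimization over decision rules. Our $\alpha$ and $\beta$ can be read as the weights with which a transcript splits into randomized responses, but we construct no simulation and solve no optimization problem.

The product form of transcript probabilities is standard. It is used for secure computation in [Kil00] and for differential privacy in [MMP+10]. The distinguisher in Section 4 is essentially that of [GMPS13]. We analyze it with the classical error bound for plug-in classifiers [DGL96, Theorem 2.2] in place of Chernoff and union bounds. Later work derives key agreement [HNO+18] and oblivious transfer [HMSS19] from computationally private XOR protocols whose advantage is at least a large constant times $\epsilon^2$. We do not reprove those results.

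## 2 Notation and Definitions

**Standard notation.** We write $x\sim x'$ if $x,x'\in\{0,1\}^n$ differ in exactly one bit, and $z_+=\max(z,0)$. For $\epsilon\ge0$, set

$$\lambda=e^\epsilon,\qquad p=\frac{\lambda}{1+\lambda},\qquad q=\frac1{1+\lambda}.$$

*Randomized response* [War65] on a bit $b$, written $\mathrm{RR}(b)$, returns $b$ with probability $p$ and $1-b$ with probability $q$.

**Interactive Setting.** Alice holds $x\in\{0,1\}^n$, Bob holds $y\in\{0,1\}^n$, and they have independent private coins. The *transcript* $\tau$ is the finite sequence of messages they exchange, and the output is a function of $\tau$. We write $P_{xy}$ for the distribution of $\tau$ on input $(x,y)$.

A party's *view* consists of its input, its coins and $\tau$. Two distributions are *neighboring views* if they are Bob's views on $(x,y)$ and $(x',y)$ with $x\sim x'$, or Alice's views on $(x,y)$ and $(x,y')$ with $y\sim y'$.

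**Definition 1 (Two-party DP).** A protocol is *$(\epsilon,\delta)$-DP* if $P(S)\le\lambda Q(S)+\delta$ for all neighboring views $P,Q$ and all events $S$. It is *$\epsilon$-DP* if this holds with $\delta=0$.

For discrete distributions the condition says that $\sum_w(P(w)-\lambda Q(w))_+\le\delta$. Both views contain the transcript, so the condition also holds for the pairs $(P_{xy},P_{x'y})$ and $(P_{xy},P_{xy'})$.

**Definition 2 (Accuracy).** The *accuracy* of a protocol for $f\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ is the minimum, over $(x,y)$, of the probability that it outputs $f(x,y)$.

In the client-server setting only the output has to be private, and the optimal accuracy for a nonconstant $f$ is $p$. Indeed, $\mathrm{RR}(f(x,y))$ attains $p$. Conversely, two adjacent inputs with different values force any accuracy $a$ to satisfy $a\le\lambda(1-a)$.

## 3 Likelihood-Ratio Analysis of Boolean Functions

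### 3.1 Embedded corners

Call $f$ *non-trivial* if it is neither a function of $x$ alone nor a function of $y$ alone. Call $(x,y)$ a *corner* of $f$ if there are $x'\sim x$ and $y'\sim y$ with

$$f(x',y)=f(x,y')\ne f(x,y).$$

**Lemma 1.** *Every non-trivial $f$ has a corner.*

**Proof.** Suppose there is none. Since $f$ depends on Alice's input and the cube is connected, $f(x,y)\ne f(x',y)$ for some $x\sim x'$ and some $y$. For every $y'\sim y$ we have $f(x,y')=f(x,y)$ and $f(x',y')=f(x',y)$, as otherwise $(x,y)$ or $(x',y)$ would be a corner. The same reasoning now applies at $y'$. By connectivity, rows $x$ and $x'$ of the truth table are constant, with different values. So no column is constant. But the same argument with the parties exchanged produces a constant column. ∎

### 3.2 Differential privacy and likelihood ratios

Let $u_x(\tau)$ be the probability that Alice, on input $x$, sends her messages in $\tau$ when she is fed Bob's messages in $\tau$. Define $v_y(\tau)$ likewise for Bob. The transcript is $\tau$ exactly when both events occur, and they depend on independent coins. Thus

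$$P_{xy}(\tau)=u_x(\tau)\,v_y(\tau).\tag{1}$$

**Lemma 2.** *Fix an $\epsilon$-DP protocol and inputs $x\sim x'$, $y\sim y'$. Draw $\tau$ from $P_{xy}$ and put*

$$s=\frac{P_{x'y}(\tau)}{P_{xy}(\tau)},\qquad t=\frac{P_{xy'}(\tau)}{P_{xy}(\tau)}.$$

*Then $s,t\in[1/\lambda,\lambda]$, and every set $S$ of transcripts satisfies*

$$\mathbb E[1_S\,s]=P_{x'y}(S),\qquad \mathbb E[1_S\,t]=P_{xy'}(S),\qquad \mathbb E[1_S\,st]=P_{x'y'}(S).$$

*In particular, $\mathbb E[s]=\mathbb E[t]=\mathbb E[st]=1$.*

**Proof.** Privacy gives the range of $s$ and $t$, and shows that the four distributions have the same support. By (1), $st=P_{x'y'}(\tau)/P_{xy}(\tau)$. In each expectation the denominator $P_{xy}(\tau)$ cancels. ∎

### 3.3 Analysis of general functions and the AND functionality

**Theorem 1.** *Every $\epsilon$-DP protocol for a non-trivial Boolean function has accuracy at most $a_\wedge$. Some $\epsilon$-DP protocol for AND has accuracy $a_\wedge$.*

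**Proof.** Let $a$ be the accuracy. Apply Lemma 2 at a corner $(x,y)$, and let $W$ be the indicator that the output differs from $f(x,y)$. Such an output is wrong on $(x,y)$ and right on both $(x',y)$ and $(x,y')$, so

$$\mathbb E[W]\le1-a,\qquad \mathbb E[Ws]\ge a,\qquad \mathbb E[Wt]\ge a.\tag{2}$$

If $\lambda=1$, then $s=1$ and (2) gives $a\le\frac12=a_\wedge$. Otherwise put

$$\alpha=\frac{\lambda s-1}{\lambda^2-1},\qquad \beta=\frac{\lambda t-1}{\lambda^2-1}.$$

Both lie in $[0,1]$, so $\alpha\beta\ge0$ and $\alpha\beta\ge\alpha+\beta-1$. Taking expectations,

$$
\frac{2\lambda a-(1+\lambda^2)(1-a)}{\lambda^2-1}
\;\le\;\mathbb E[W(\alpha+\beta-1)]
\;\le\;\mathbb E[\alpha\beta]
\;=\;\frac{(\lambda-1)^2}{(\lambda^2-1)^2}.
$$

The first step is (2), and the last uses $\mathbb E[s]=\mathbb E[t]=\mathbb E[st]=1$. The numerator on the left equals $(1+\lambda)^2(a-a_\oplus)$. Hence $a\le a_\oplus+(\lambda-1)/(1+\lambda)^3=a_\wedge$.

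For tightness, Alice sends $\mathrm{RR}(x)$ and an independent $\mathrm{RR}(0)$, and Bob sends $\mathrm{RR}(y)$. The output is the majority of these three bits. Each input enters only through one randomized response, so the protocol is $\epsilon$-DP.

Unless $x=y=0$, exactly two entries of $(x,y,0)$ equal $x\wedge y$. The output is then right if neither of them is flipped, or if exactly one is flipped along with the third entry. This has probability $p^2+2pq^2=a_\wedge$. On input $(0,0)$ the success probability is $p^2+2p^2q\ge a_\wedge$. ∎

When the majority protocol runs on the corner $(1,1)$, the variables $\alpha$ and $\beta$ are the indicators that $x$ and $y$ were flipped. Every inequality in the upper bound is then an equality.

### 3.4 Analysis of the XOR functionality

**Theorem 2.** *Every $\epsilon$-DP protocol for XOR has accuracy at most $a_\oplus$, and some $\epsilon$-DP protocol attains it.*

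**Proof.** Keep the notation of the previous proof. Now $f(x',y')=f(x,y)$, so in addition to (2) we have $\mathbb E[Wst]\le1-a$. Since $s,t\in[1/\lambda,\lambda]$,

$$0\le(\lambda s-1)(\lambda t-1)+(\lambda-s)(\lambda-t)=(1+\lambda^2)(1+st)-2\lambda(s+t).$$

Multiplying by $W$ and taking expectations gives $0\le2(1+\lambda^2)(1-a)-4\lambda a$, that is, $a\le a_\oplus$.

For tightness, the parties exchange $\mathrm{RR}(x)$ and $\mathrm{RR}(y)$ and output their XOR. This is right with probability $p^2+q^2=a_\oplus$. ∎

The upper bounds use only (1) and the privacy of transcripts. They therefore also cover the "protocol-compatible $\epsilon$-DP functionalities" of [GMPS13], with each rank-one summand playing the role of a transcript.

## 4 One-Way Functions from CDP

In this section $n$ and $\epsilon$ are fixed, and $k$ is a security parameter. A family $\{\pi_k\}_{k\in\mathbb N}$ of protocols is *efficient* if both parties run in probabilistic polynomial time (PPT) given $1^k$.

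**Definition 3 ($\epsilon$-IND-CDP [MPRV09]).** The family is *$\epsilon$-IND-CDP* if, for every PPT test $D$ with polynomial advice, there is a negligible $\nu$ such that all neighboring views $P,Q$ of $\pi_k$ satisfy

$$\Pr[D(P)=1]\le\lambda\Pr[D(Q)=1]+\nu(k).$$

We use one external result.

**Fact (Impagliazzo and Luby [IL89]).** *Suppose one-way functions do not exist. Let $z=g(1^k,\rho)$, where $g$ is computable in polynomial time and $\rho$ is a uniform string of polynomial length. For every inverse polynomial $\eta$ there is a PPT algorithm $I$, possibly with polynomial advice, such that for infinitely many $k$ the pairs $(z,\rho)$ and $(z,I(1^k,z))$ have statistical distance at most $\eta(k)$.*

**Theorem 3.** *Suppose one-way functions do not exist, and let $\{\pi_k\}$ be efficient and $\epsilon$-IND-CDP. For every positive integer $c$, there are infinitely many $k$ such that $\pi_k$ is $(\epsilon,k^{-c})$-DP.*

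**Proof.** List all ordered pairs of neighboring views of $\pi_k$ as $(P_j,Q_j)$ for $1\le j\le m$. Repeat pairs so that the constant $m$ is a power of two. Choose $j$ and a bit $b$ uniformly. Draw $w$ from $P_j$ if $b=0$ and from $Q_j$ if $b=1$. Put $z=(j,w)$ and $r(z)=\Pr[b=0\mid z]$. Since $p=\lambda q=1-q$,

$$\Pr[z]\,\bigl(r(z)-p\bigr)=\frac q{2m}\bigl(P_j(w)-\lambda Q_j(w)\bigr).\tag{3}$$

Apply the Fact to this sampler with $\eta=k^{-c-1}$, and consider a $k$ for which the inverter succeeds. Let $r'(z)$ be the probability that the inverter's answer on $z$ has $b=0$. Then $\mathbb E|r'-r|\le\eta$.

Run the inverter $\ell=\eta^{-2}$ times on $z$, and let $\hat r$ be the fraction of answers with $b=0$. Given $z$, this fraction has mean $r'$ and standard deviation at most $\eta$. Hence $\mathbb E|\hat r-r|\le2\eta$.

Let $D=1$ if $\hat r>p$, and $D=0$ otherwise. This is a PPT test, given $\lfloor\ell p\rfloor$ as advice. We always have

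$$(r-p)_+\le(r-p)D+|\hat r-r|.$$

Indeed, $(r-p)_+$ and $(r-p)D$ are equal unless $p$ lies between $r$ and $\hat r$, and in that case they differ by $|r-p|\le|\hat r-r|$. Taking expectations and using (3),

$$
\sum_{j,w}\bigl(P_j(w)-\lambda Q_j(w)\bigr)_+
\le\sum_j\Bigl(\Pr[D(j,P_j)=1]-\lambda\Pr[D(j,Q_j)=1]\Bigr)+\frac{4m\eta}{q}.
$$

Each term of the sum on the right is at most negligible, by Definition 3. The right side is therefore at most $k^{-c}$ once $k$ is large, and then $\pi_k$ is $(\epsilon,k^{-c})$-DP. ∎

Choosing one such $k$ for each $c$, in increasing order, gives a single infinite subfamily with negligible $\delta$. The protocols themselves are unchanged, so they keep their accuracy. This gives Theorem 5 of [GMPS13].

To combine this with Section 3, we check that the accuracy bounds tolerate a small $\delta$. The proof is the same one with denominators cleared.

**Lemma 3.** *An $(\epsilon,\delta)$-DP protocol for a non-trivial function has accuracy at most $a_\wedge+O_\epsilon(\delta)$. For XOR it has accuracy at most $a_\oplus+O_\epsilon(\delta)$.*

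**Proof.** Fix a corner $(x,y)$, and let $S$ be the set of transcripts whose output differs from $f(x,y)$. If $\lambda=1$, then $a\le P_{x'y}(S)\le P_{xy}(S)+\delta\le1-a+\delta$, and we are done. Assume $\lambda>1$. Write $u,u',v,v'$ for the values of $u_x,u_{x'},v_y,v_{y'}$ at $\tau$, and put

$$U=(\lambda u'-u)(\lambda v'-v),\qquad V=(\lambda u-u')(\lambda v-v').$$

A product is negative only when exactly one factor is negative, so

$$-U\le\lambda(uv'-\lambda u'v')_++\lambda(u'v-\lambda u'v')_+.$$

By (1) and privacy, the right side sums to at most $2\lambda\delta$ over all transcripts. So the sum of $U$ over any set of transcripts is at least $-2\lambda\delta$. By symmetry the same holds for $V$. The sum of $U$ over all transcripts is $(\lambda-1)^2$, and therefore $\sum_SU\le(\lambda-1)^2+2\lambda\delta$.

Now sum the identities

$$
\begin{aligned}
U-\lambda^2V&=(\lambda^2-1)\bigl(\lambda(u'v+uv')-(1+\lambda^2)uv\bigr),\\
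U+V&=(1+\lambda^2)(uv+u'v')-2\lambda(u'v+uv')
\end{aligned}
$$

over $S$, using $P_{xy}(S)\le1-a$ and $P_{x'y}(S),P_{xy'}(S)\ge a$. The first identity gives

$$(\lambda^2-1)(1+\lambda)^2(a-a_\oplus)\le(\lambda-1)^2+2\lambda(1+\lambda^2)\delta,$$

so $a\le a_\wedge+O_\epsilon(\delta)$. For XOR we also have $P_{x'y'}(S)\le1-a$, and the second identity gives $(1+\lambda)^2(a-a_\oplus)\le2\lambda\delta$. ∎

**Corollary 1.** *Suppose an efficient $\epsilon$-IND-CDP family computes a fixed non-trivial function with accuracy at least $a_\wedge+k^{-c}$, for some positive integer $c$ and all large $k$. Then one-way functions exist. For XOR, accuracy $a_\oplus+k^{-c}$ suffices.*

**Proof.** Otherwise, by Theorem 3, infinitely many $\pi_k$ are $(\epsilon,k^{-c-1})$-DP. For large $k$ this contradicts Lemma 3. ∎
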